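# Best possible thresholds for removing candidate points in exact $D$-optimum design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inequality of Harman and Pronzato (2007) discards points that cannot support an approximate $D$-optimum design $\xi^*$. We treat the same question for exact designs. Let $\gamma(m,N)$ be the infimum of the variance function $d(\xi^*,x)$ over the support points $x$ of all $D$-optimum designs with $N$ trials on all design spaces in $\mathbb R^m$. We prove that $m/\gamma(m,N)-1$ is at most $5m^2/N$, and that for large $m$ this order is attained for every $N\ge m$. We also find the limit of $\gamma(m,N)$ as $m\to\infty$ and $N/m\to\alpha$. It equals 1 if and only if $\alpha\le\sqrt2$, and it is $\alpha-1/2+O(1/\alpha)$ for large $\alpha$. The resulting test needs only an arbitrary approximate design. We use it to compute exact optimum designs of any size in smoothed polynomial time for fixed $m$.

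## 1 Introduction

Consider a compact set $\mathcal X$ that spans $\mathbb R^m$, $m\ge2$. An *approximate design* $\xi$ is a probability measure on $\mathcal X$ with finite support. Its information matrix and, when this matrix is nonsingular, its variance function are
$$M(\xi)=\int xx^\top\xi(dx),\qquad d(\xi,x)=x^\top M^{-1}(\xi)x .$$
Let $\xi^*$ maximize $\det M(\xi)$, and write $M_*=M(\xi^*)$. By Kiefer and Wolfowitz (1960), such designs are characterized by $d(\xi^*,\cdot)\le m$ on $\mathcal X$, and equality then holds on their support. The following result sharpens one of Pronzato (2003).

**Theorem 1** (Harman and Pronzato, 2007). *Let $M(\xi)$ be nonsingular, let $\epsilon=\max_{\mathcal X}d(\xi,\cdot)-m$, and put*
$$h_m(\epsilon)=m\left[1+\epsilon/2-\sqrt{\epsilon(4+\epsilon-4/m)}/2\right].$$
*Then $M_*\succeq h_m(\epsilon)M(\xi)/m$. Hence $d(\xi,x)\ge h_m(\epsilon)\,d(\xi^*,x)/m$ for all $x$.*

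A point with $d(\xi,x)<h_m(\epsilon)$ can therefore be removed during the search for $\xi^*$. The same paper shows that no larger threshold is valid.

The experiment that is actually performed is an *exact design*: a list of $N\ge m$ trials $x_1,\dots,x_N\in\mathcal X$, with repetitions allowed. It is optimum if it maximizes $\det\sum_ix_ix_i^\top$. This problem is NP-hard (Welch, 1982), so removing points is even more valuable here. But the test above is no longer safe, because an optimum exact design may use points with $d(\xi^*,x)<m$.

One can restrict the search to the support of $\xi^*$ and accept a loss of optimality (Ahipaşaoğlu et al., 2025). Safe reductions are given by Ponte et al. (2025), within branch-and-bound, and by Harman and Rosa (2025), whose work is the closest to ours. Their strength depends on an exact design that must be found first. Harman and Rosa also show that, on a fixed finite $\mathcal X$, points with $d(\xi^*,x)<m$ are unused once $N$ is sufficiently large.

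We ask for the largest threshold that is safe on every design space:
$$\gamma(m,N)=\inf\{d(\xi^*,x):\ \mathcal X\subset\mathbb R^m,\ x\text{ is a trial of an optimum design of size }N\text{ on }\mathcal X\}.$$
Sections 2 and 3 show that, for large $m$ and all $N\ge m$,
$$\frac{m}{1+5m^2/N}\le\gamma(m,N)\le\frac{m}{1+c\,m^2/N},$$
where $c>0$ is an absolute constant. Thus $\gamma$ has order $N/m$ up to $N\approx m^2$, and only beyond that size does it approach $m$. They also show that, as $m\to\infty$ and $N/m\to\alpha$, $\gamma(m,N)$ converges to
$$G(\alpha)=\min_{y\ge0}\ \max_{k=1,2,\dots}\left\{(1-\alpha^{-2})^{k-1}\left[k+(1+\alpha^{-1})y\right]-y\right\},\tag{1}$$
where $0^0=1$. Section 4 applies the test to the computation of exact designs.

## 2 Necessary conditions for the trials of an optimum exact design

We write $\|\cdot\|$ for the Frobenius norm and put $\eta=m^2/N$. For a positive definite matrix $H$, let $\Delta(H)=\operatorname{tr}(H-I)-\log\det H$ and $F=\|H-I\|$. Then
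$$F-\log(1+F)\le\Delta(H)\le-F-\log(1-F),\tag{2}$$
where the upper bound requires $F<1$ (Nesterov, 2004, Theorems 4.1.7 and 4.1.8). The left side is at least $F^2/4$ for $F\le1$, and the right side is at most $F^2$ for $F\le1/2$.

Fix an optimum exact design with matrix $A=\sum_ix_ix_i^\top$, and let $x$ be one of its trials. Put $d=d(\xi^*,x)$ and $\sigma=x^\top A^{-1}x$. Both are invariant under linear changes of coordinates. We compare the design with three kinds of competitors.

### Replacing one trial

Replacing $x$ by $z\in\mathcal X$ cannot increase the determinant. Hence (Fedorov, 1972)
$$(1-\sigma)(1+z^\top A^{-1}z)+(x^\top A^{-1}z)^2\le1 .$$
Averaging over the $N$ trials, first in the role of $z$ and then in the role of $x$, gives the standard bounds (see also Madan et al., 2019)
$$\sigma\ge\frac m{N+m-1},\qquad z^\top A^{-1}z\le\frac m{N-m+1}.\tag{3}$$
A point used $\nu$ times has $\nu\sigma\le1$. So *no point is used more than $N/m+1$ times*.

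Choose coordinates with $NM_*=I$, and let $\lambda$ be the smallest eigenvalue of $A$. Then
$$d=N|x|^2\ge N\lambda\sigma\ge\frac{mN\lambda}{N+m-1}.\tag{4}$$
We have $\operatorname{tr}A\le m$. Integrating the second bound in (3) with respect to $\xi^*$ gives $\operatorname{tr}A^{-1}\le Nm/(N-m+1)$. Since $A+A^{-1}-2I\succeq0$, it follows that $1/\lambda-2\le m(m-1)/(N-m+1)$. Therefore
$$d\ge\gamma_1:=\frac{mN}{N+m-1}\left[2+\frac{m(m-1)}{N-m+1}\right]^{-1}.$$

### Replacing $k$ trials

Now take $M_*=I$, so that $d=|x|^2$. Let $b_1\le\dots\le b_m$ be the eigenvalues of $B=A-xx^\top$, and put $\Pi=b_2\cdots b_m>0$. Then $\operatorname{tr}B\le(N-1)m$ and
$$\det A=\det B+x^\top\operatorname{adj}(B)\,x\le\Pi\,(b_1+d).$$

For $1\le k\le N$, delete $x$ and a uniformly random set of $k-1$ other trials, and add $k$ independent draws from $\xi^*$. For $k=N$ this is the sampling scheme of Nikolov (2015) and Singh and Xie (2020). Any given $m-j$ of the other trials are all retained with probability
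$$\pi_{kj}=\prod_{l=0}^{k-2}\left(1-\frac{m-j}{N-1-l}\right)_+ .$$
The squared determinant of $j$ independent vectors in $\mathbb R^j$ with second moment matrix $I$ has mean $j!$. By the Cauchy–Binet formula, the new design therefore has expected determinant
$$\sum_{j=0}^m\pi_{kj}\,(k)_j\,s_{m-j}(b_1,\dots,b_m).$$
Here $(k)_j=k(k-1)\cdots(k-j+1)$, and $s_j$ is the $j$th elementary symmetric function, with $s_{-1}=0$.

With $b'=(1/b_2,\dots,1/b_m)$ we have $s_{m-j}(b)=\Pi\,[b_1s_j(b')+s_{j-1}(b')]$. Two applications of the arithmetic–geometric mean inequality give
$$s_j(b')\ge\binom{m-1}j\mu^j,\qquad \mu=\frac{m-1}{(N-1)m}.$$
The expected determinant is at most $\det A$. Hence $b_1+d\ge b_1U_k+V_k$, where
$$U_k=\sum_{j=0}^{m-1}\pi_{kj}(k)_j\binom{m-1}{j}\mu^j,\qquad V_k=\sum_{j=1}^m\pi_{kj}(k)_j\binom{m-1}{j-1}\mu^{j-1}.$$
Eliminating the unknown $b_1\ge0$, we obtain
$$d\ge\gamma_2:=\min_{y\ge0}\ \max_{1\le k\le N}\{V_k+(U_k-1)y\}.$$
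Since $V_1=1$ and $U_1>1$, we have $\gamma_2\ge1$.

### Replacing the whole design

Return to the coordinates $NM_*=I$. By Carathéodory's theorem we may take $\xi^*$ with at most $D=m(m+1)/2$ support points $z_i$. They satisfy $|z_i|^2=m/N$.

We round the weights $w_i=N\xi^*(z_i)$ by the pivotal method of Deville and Tillé (1998). While two weights $w_i,w_j$ are not integers, add to them $\vartheta$ and $-\vartheta$. The random variable $\vartheta$ has mean zero, makes at least one of the two weights an integer, and keeps each between its floor and ceiling. The process ends with integers $\nu_i$ of sum $N$.

The matrix $\sum_iw_iz_iz_i^\top$ is a martingale started at $I$. Its increments satisfy
$$\|\vartheta(z_iz_i^\top-z_jz_j^\top)\|^2\le2\vartheta^2(m/N)^2,$$
and $2\vartheta^2$ is the squared length of the increment of $w$. By orthogonality of martingale increments, the final matrix $A'$ satisfies
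$$\mathbb E\|A'-I\|^2\le\frac{m^2}{N^2}\sum_i\mathbb E(\nu_i-w_i)^2\le\frac{m^2D}{4N^2}=:\varrho^2 .$$
So some exact design has $\operatorname{tr}A'=m$ and $\|A'-I\|\le\varrho$. If $\varrho<1$, then $\operatorname{tr}A\le m$ and (2) give
$$\lambda-1-\log\lambda\le\Delta(A)\le-\log\det A\le\Delta(A')\le-\varrho-\log(1-\varrho).\tag{5}$$
Hence $\lambda\ge1-\varrho$, which is trivially true for $\varrho\ge1$. By (4),
$$d\ge\gamma_3:=m\,\frac{N-m\sqrt{m(m+1)/8}}{N+m-1}.$$

The three bounds together cover all sample sizes:

- If $\eta\le1$, then $m/\gamma_3\le(1+\eta/4)/(1-\eta/2)$.
- If $\eta\ge1$ and $N\ge2m$, then $m/\gamma_1\le3+3\eta$.
- If $N<2m$, then $m/\gamma_2\le m\le2\eta$.

Each right side is at most $1+5\eta$ in its range. With Theorem 1, this proves the following test.

**Theorem 2.** *For all $N\ge m\ge2$,*
$$\gamma(m,N)\ge\underline\gamma:=\max\{\gamma_1,\gamma_2,\gamma_3\}\ge\frac m{1+5m^2/N}.$$
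*Consequently, let $\xi$ be any nonsingular approximate design and $\epsilon=\max_{\mathcal X}d(\xi,\cdot)-m$. No optimum exact design of size $N$ uses a point $x$ with*
$$d(\xi,x)<h_m(\epsilon)\,\underline\gamma/m.\tag{6}$$

As $N\to\infty$, (6) becomes the test of Harman and Pronzato. A point with $d(\xi^*,x)=m(1-\zeta)$, $\zeta>0$, is unused as soon as $N\ge5m^2/\zeta$. This makes the large-sample result of Harman and Rosa (2025) explicit and uniform in $\mathcal X$. For their benchmark size $m=5$, $N=35$, every point with $d(\xi^*,x)<3.24$ can be removed, on any design space.

The idea of combining the exchange inequality with eigenvalue bounds is also due to Harman and Rosa. Their tests use further information and can be stronger on a particular instance. The order $N^{-2}$ in (5) is classical for a fixed design (Pukelsheim, 2006, Chapter 12).

## 3 Tightness of the conditions

**Theorem 3.**

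*(i) If $m\to\infty$, $N\ge m$ and $N/m\to\alpha\in[1,\infty)$, then both $\gamma(m,N)$ and $\gamma_2$ converge to $G(\alpha)$. Moreover, $G(\alpha)=1$ if and only if $\alpha\le\sqrt2$, and $G(\alpha)=\alpha-1/2+O(1/\alpha)$ as $\alpha\to\infty$.*

*(ii) There are absolute constants $c>0$ and $m_0$ such that $\gamma(m,N)\le m/(1+c\,m^2/N)$ for all $N\ge m\ge m_0$.*

The threshold 1 is the elementary one, since a point with $d(\xi^*,x)<1$ is interior to the convex hull of $\mathcal X\cup(-\mathcal X)$. Part (i) says that in high dimension nothing better is available until $N/m$ exceeds $\sqrt2$.

In each construction below, the distinguished point $x$ belongs to *every* optimum exact design. Thus the threshold cannot be raised even if one only wants to preserve a single optimum.

We need systems of vectors whose information matrix changes substantially under every integer reweighting. For a $p\times p$ matrix $S$, write $S^\circ=S-(\operatorname{tr}S/p)I$.

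**Lemma 1.** *Let $p\to\infty$, with $p\le n$ and $n/p$ bounded. For large $p$ there are unit vectors $u_g\in\mathbb R^p$, $g\in\mathbb Z_n$, with the following properties.*

*(a) $\sum_gu_gu_g^\top=(n/p)I$, and $\max_{g\ne g'}|u_g^\top u_{g'}|\to0$.*

*(b) For all $v\in\mathbb R^n$,*
$$\Big\|\Big(\sum_gv_gu_gu_g^\top\Big)^{\!\circ}\Big\|^2\ge\frac12\Big[\sum_gv_g^2-\frac1n\Big(\sum_gv_g\Big)^2\Big].$$

*(c) If $p<n$, there is a unit vector $\beta\in\mathbb R^n$ with $\sum_g\beta_gu_g=0$ and $\beta_g^2\le2/n$. If also $n$ is even, then $\sum_g(-1)^gu_g=0$.*

*Proof.* For $p=n$ take an orthonormal basis. For $p<n$, form $\Lambda\subset\mathbb Z_n$ by choosing uniformly $\lfloor p/2\rfloor$ of the pairs $\{\chi,-\chi\}$ with $\chi\ne-\chi$, and add 0 if $p$ is odd. Put
$$u_g=p^{-1/2}(e^{2\pi i\chi g/n})_{\chi\in\Lambda}.$$
Since $\Lambda=-\Lambda$, a single unitary map makes all these vectors real. Orthogonality of characters gives the identity in (a). It also gives (c): take $\beta_g$ proportional to $\cos(2\pi\chi_0g/n)$ with $\chi_0\notin\Lambda$, and note that $n/2\notin\Lambda$.

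Let $r(\delta)$ count the ordered pairs in $\Lambda$ with difference $\delta$. For $\delta\ne0$ and $g\ne0$,
$$\mathbb E\,r(\delta)=p^2/n+O(1),\qquad\mathbb E\sum_{\chi\in\Lambda}e^{2\pi i\chi g/n}=O(1).$$
Replacing one chosen pair changes each of these random quantities by $O(1)$. By Azuma's inequality and a union bound, for some $\Lambda$ they all lie within $O(\sqrt{n\log n})$ of their means. This proves the rest of (a), and gives $r(\delta)\ge p^2/(2n)$.

The left side of (b) equals $p^{-2}\sum_{\delta\ne0}r(\delta)|\hat v(\delta)|^2$, where $\hat v(\delta)=\sum_gv_ge^{2\pi i\delta g/n}$. Parseval's identity completes the proof. ∎

We also use a consequence of (2) and Fischer's inequality. Suppose that a positive semidefinite matrix $A$ has diagonal blocks $A_{00}\in\mathbb R$ and $A_{11}\in\mathbb R^{p\times p}$, with $\operatorname{tr}A_{11}\le p+1$. Then
$$\det A\le e\,A_{00}\,(1+F)e^{-F},\qquad F=\|A_{11}-I\|.\tag{7}$$

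### Proof of Theorem 3(i)

Put $\tau=1/\alpha$.

*Lower bound.* For fixed $k$ and $j$ we have $\pi_{kj}\to(1-\tau)^{k-1}$ and $\binom{m-1}j\mu^j\to\tau^j/j!$. Hence
$$U_k\to(1-\tau^2)^{k-1}(1+\tau),\qquad V_k\to k(1-\tau^2)^{k-1}.$$
Along any subsequence on which $\gamma_2$ is bounded, the term $k=1$ keeps the minimizing $y$ bounded. Passing to a limit point of $y$ gives $\liminf\gamma_2\ge G(\alpha)$.

*The design space.* Let $y$ attain the minimum in (1), and fix $d>G(\alpha)\ge1$. For $\alpha=1$ we have $y=0$. Put $p=m-1$ and $\tau'=p/(N-1)$, so that $\tau'\to\tau$.

Apply Lemma 1 with $n=N-1$ to obtain $(u_i)$ and $\beta$; if $y=0$, then $\beta$ is not needed. Apply it with $n=2N$ to obtain $(u'_j)$. For a rotation $Q$ chosen below, let $\mathcal X\subset\mathbb R\times\mathbb R^p$ consist of
$$x=(\sqrt d,\,0),\qquad b_i=(\sqrt y\,\beta_i,\ \sqrt{\tau'}\,u_i),\qquad a_j=((-1)^j,\ \sqrt{\tau'}\,Qu'_j).$$
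The uniform measure on the $a_j$ has information matrix $\operatorname{diag}(1,I/(N-1))$. Its variance function is $m$ at $a_j$, is $p+y\beta_i^2$ at $b_i$, and is $d$ at $x$. For large $m$ this measure is therefore $D$-optimum, and $d(\xi^*,x)=d$.

The exact design made of $x$ and all the $b_i$ has determinant $y+d$. We show that, for large $m$, the best design avoiding $x$ has a smaller determinant.

Suppose that this design uses $b_i$ exactly $1+v_i$ times and $a_j$ exactly $k_j$ times. Put
$$k=\sum_jk_j,\qquad s=k+\sum_i|v_i|.$$
Then $\sum_iv_i=1-k$. The design is optimum on $\mathcal X\setminus\{x\}$, so the remark after (3) gives $|v_i|,k_j\le\alpha+2$ for large $m$.

*Choice of $Q$.* For integer vectors satisfying these bounds, let
$$S=\sum_iv_iu_iu_i^\top,\qquad T=\sum_jk_ju'_ju_j'^\top .$$
By Lemma 1(a), both matrices have bounded operator norm. The trace norm of $S$ is at most $s$, so $\|S\|^2=O(s)$. Constants here may depend on $\alpha$.

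The function $Q\mapsto\operatorname{tr}(S^\circ QT^\circ Q^\top)$ on $SO(p)$ has Haar mean zero and Lipschitz constant $O(\sqrt s)$. An $L$-Lipschitz function on $SO(p)$ deviates from its mean by more than $t$ with probability at most $2\exp(-c'pt^2/L^2)$, where $c'>0$ is absolute (Meckes, 2019, Theorem 5.17). For $t=p^{-1/4}s$ this is at most $2\exp(-c''s\sqrt p)$.

At most $(6N)^s$ pairs of integer vectors have a given value of $s$. A union bound therefore provides one $Q$ such that, for all of them,
$$|\operatorname{tr}(S^\circ QT^\circ Q^\top)|\le p^{-1/4}s.\tag{8}$$
Taking a single term in each of $S$ and $T$ shows that $\max_{i,j}|u_i^\top Qu'_j|\to0$.

*Many changes.* The lower block of the information matrix is $I+\tau'(S+QTQ^\top)$. Its trace is $p+\tau'\le p+1$. Since $k\le N$, Lemma 1(b) gives
$$\|T^\circ\|^2\ge k/4,\qquad\|S^\circ\|^2\ge\tfrac12\Big(\sum_i|v_i|-k-1\Big)_+ .$$
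The sum of these bounds is at least $(s-1)/8$. With (8), we get $F^2\ge\tau'^2s/20$ for $s\ge2$ and large $m$. Also $A_{00}\le y+s$. By (7), there is an $s_0$, independent of $m$, such that the determinant is less than 1 whenever $s\ge s_0$.

*Few changes.* Suppose $s<s_0$. The information matrix is
$$\operatorname{diag}(y,I)+\sum_iv_ib_ib_i^\top+\sum_jk_ja_ja_j^\top,$$
and the sums have boundedly many nonzero terms. The vectors $u_i$ and $Qu'_j$ involved are asymptotically orthonormal, and $\beta_i\to0$. So, uniformly over these designs, the determinant is
$$\prod_i(1+\tau v_i)\,\prod_j(1+\tau k_j)\,\Big(y+\sum_j\frac{k_j}{1+\tau k_j}\Big)+o(1).$$
The product of the last two factors is at most $(1+\tau)^{k-1}[k+(1+\tau)y]$. Since $v_i\ge-1$ and $\sum_iv_i=1-k$, the first factor is at most $(1-\tau)^{k-1}$ if $k\ge1$, and at most $1+\tau$ if $k=0$.

The resulting bound for $k=0$ is smaller than the one for $k=1$. By (1), the determinant is thus at most $y+G(\alpha)+o(1)$, which is less than $y+d$ for large $m$. Every optimum design then uses $x$. Hence $\limsup\gamma(m,N)\le G(\alpha)$, and both limits follow from $\gamma_2\le\gamma(m,N)$.

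*Properties of $G$.* The term $k=1$ in (1) is $1+\tau y$. So $G(\alpha)=1$ exactly when $k(1-\tau^2)^{k-1}\le1$ for all $k$, that is, when $\tau^2\ge1/2$.

For large $\alpha$, put $r=1-\tau^2$ and define a real number $k_*$ by $r^{k_*-1}(1+\tau)=1$. Then $k_*=\alpha+1/2+O(\tau)$. Choose $y\ge0$ with $k_*+(1+\tau)y=-1/\log r$. This makes $k_*$ the maximizer in (1) over real $k$, so $G(\alpha)\le k_*/(1+\tau)$.

Conversely, average the terms $k=\lfloor k_*\rfloor$ and $k=\lfloor k_*\rfloor+1$ with weights that cancel $y$. The mean of $r^{k-k_*}$ is then 1, so the mean of $k-k_*$ is $O(\tau^2)$. This gives $G(\alpha)\ge k_*/(1+\tau)-O(\tau^2)$, and the expansion follows. ∎

### Proof of Theorem 3(ii)

Put $c_0=1/11200$, and let $m$ be large.

*Case $m\le N\le2m$.* Taking $y=0$ in (1) gives $G\le27/16$ on $[1,2]$. By part (i) and a subsequence argument, $\gamma(m,N)\le2$ throughout this range. Hence $m/\gamma\ge1+\eta/4$.

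*Case $2m\le N\le c_0m^2$.* Put
$$p=m-1,\qquad q=\lfloor N/m\rfloor,\qquad N'=N-q,\qquad\tau=p/N'.$$
Then $N'\ge qp\ge2p$ and $\tau q\le1$.

There are $N'$ unit vectors $u_i\in\mathbb R^p$ with $\sum_iu_iu_i^\top=I/\tau$, each supported on at most two consecutive coordinates (Casazza et al., 2011). To construct them, fill the diagonal entries in order with copies of the basis vectors $e_l$. Complete a remainder $\rho\in(0,1)$ with the pair $\sqrt{\rho/2}\,e_l\pm\sqrt{1-\rho/2}\,e_{l+1}$.

Let $n=2^J\in[2N,4N)$. Since $p^2/64\ge n$, there are subspaces $V,W$ of $\mathbb F_2^J$, of equal cardinality in $(p/8,p/4]$, with $V+W=\mathbb F_2^J$. Choose distinct $\chi_1,\dots,\chi_p\in\mathbb F_2^J$ so that all elements of $V\cup W$ occur in odd positions. Every $\delta\ne0$ then equals $\chi_l+\chi_{l'}$ for at least $p^2/(64n)$ ordered pairs with $|l-l'|\ge2$.

With $\lambda=\tau^2/700$, let $\mathcal X$ consist of
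$$x=(q^{-1/2},0),\qquad b_i=(0,\sqrt\tau\,u_i),\qquad a_g^\pm=\Big(\pm\sqrt\lambda,\ \big((-1)^{\chi_l\cdot g}/\sqrt{N'}\big)_{l\le p}\Big),\quad g\in\mathbb F_2^J .$$
The uniform measure on the $a_g^\pm$ has information matrix $\operatorname{diag}(\lambda,I/N')$. Its variance function is $m$ on its support and $p$ at each $b_i$. At $x$ it is
$$1/(q\lambda)\le5600N/m\le m/2 .$$
So this measure is $D$-optimum.

The exact design with $q$ copies of $x$ and all the $b_i$ has determinant 1. Consider a design that avoids $x$ and has $k_g$ trials in $\{a_g^+,a_g^-\}$. Put $k=\sum_gk_g\le n/2$ and $\hat k(\delta)=\sum_gk_g(-1)^{\delta\cdot g}$.

The lower block of its information matrix has trace $p+\tau q\le p+1$. For $|l-l'|\ge2$, the $(l,l')$ entry of this block is $\hat k(\chi_l+\chi_{l'})/N'$. Parseval's identity gives
$$F^2\ge\frac{p^2}{64nN'^2}\Big(n\sum_gk_g^2-k^2\Big)\ge\frac{k\tau^2}{128}.$$
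Now $A_{00}=k\lambda$, and $F^2(1+F)e^{-F}<2$ for all $F\ge0$. By (7), the determinant is at most $256e/700<1$. Thus every optimum design uses $x$, and $m/\gamma\ge\eta/5600\ge1+c_0\eta$.

*Case $N\ge c_0m^2$.* Put $\tau=m/N$ and $q=\lfloor c_0m\rfloor$, so that $q\tau\le1$. Let $\mathbf 1=e_1+\dots+e_q\in\mathbb R^m$ and
$$A_*=\beta I+\tfrac12\mathbf 1\mathbf 1^\top,\qquad\ell(z)=z^\top A_*^{-1}z .$$
For $l<l'\le q$ we have $\ell(e_l+e_{l'})=[2-4/(2\beta+q)]/\beta$. By continuity, choose $\beta\in[1/\tau,2/\tau]$ so that this equals $\tau$. Put $\zeta=q\tau/400$. The design space consists of:

- the points $e_l+e_{l'}$, for $l<l'\le q$;
- the points $\rho_le_l$, for $l\le m$, scaled so that $\ell(\rho_le_l)=\tau$, which gives $\rho_l^2\in[1,2]$;
- the point $x=s\mathbf 1$, scaled so that $\ell(x)=\tau(1-\zeta)$, which gives $s^2\in[1/(2q),3/q]$.

Give weight $1/2$ to each $e_l+e_{l'}$. Their contribution differs from $A_*$ by a positive diagonal matrix, which is supplied by weights on the $\rho_le_l$. Taking the trace against $A_*^{-1}$ shows that the total weight is $N$. By the equivalence theorem, $NM_*=A_*$ and $d(\xi^*,x)=m(1-\zeta)$.

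For a nonsingular exact design with matrix $A$ and $k$ trials at $x$, put $H=A_*^{-1/2}AA_*^{-1/2}$. Then $\operatorname{tr}H=m-k\tau\zeta$, so
$$\log\det A_*-\log\det A=k\tau\zeta+\Delta(H).\tag{9}$$
If $k=0$, the off-diagonal entries of $A$ are integers. Therefore
$$\|H-I\|^2\ge\frac{q(q-1)}{4(\beta+q/2)^2}\ge\frac{q^2\tau^2}{50},$$
and by (2) the loss (9) is at least $q^2\tau^2/200$.

Now take $k=\lfloor1/(2s^2)\rfloor\le q$. The identity $A_*=\beta I+xx^\top/(2s^2)$ gives
$$\sum_l\beta/\rho_l^2=N-(1-\zeta)/(2s^2),$$
which is within $m$ of $N-k$. We can thus assign the other $N-k$ trials to the points $\rho_le_l$ with multiplicities within 2 of $\beta/\rho_l^2$. Then $\|A-A_*\|\le3+4\sqrt m$, and $\|H-I\|\le7\tau\sqrt m\le1/2$.

For this design the loss (9) is at most $q^2\tau^2/400+49m\tau^2$. This is less than $q^2\tau^2/200$ for large $m$, uniformly in $N$. So every optimum design uses $x$, and $m/\gamma\ge1+\zeta\ge1+c_0\eta/800$. ∎

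The constants above have not been optimized. We do not know the best constant in front of $m^2/N$ when $N$ is of order $m^2$ or larger.

## 4 Example: exact designs with perturbed error variances

Let $f_1,\dots,f_n$ be arbitrary regressors spanning $\mathbb R^m$. Suppose that an observation at point $i$ has known variance $e^{-\theta_i}$. The design space is then $\{x_i=e^{\theta_i/2}f_i\}$.

We assume that the $\theta_i$ are independent, with densities bounded by some $\phi\ge1$. For instance, they may be uniform on $[0,1/\phi]$, which is a small perturbation of any homoscedastic model. Running time is counted in arithmetic operations on real numbers, including comparisons, square roots and logarithms.

**Theorem 4.**

*(i) On average, at most $m(m+1)/2+5\phi nm^2/N$ points remain after the test (6) with $\xi=\xi^*$.*

*(ii) Given $N\ge m$ and $\delta\in(0,1)$, there is an algorithm that always returns an optimum exact design of size $N$. With probability at least $1-\delta$, it uses at most $(\phi n/\delta)^{O(m^2)}+(n\log N)^{O(1)}$ operations.*

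The proof follows the plan of Beier and Vöcking (2006) for binary linear problems, which combines rounding with an isolation lemma. Here the objective is nonlinear, and the multiplicities can be as large as $N$.

For $w\ge0$ with $A(w)=\sum_iw_ix_ix_i^\top$ nonsingular, put
$$L(w)=\log\det A(w),\qquad p_i(w)=w_i\,x_i^\top A^{-1}(w)x_i .$$

**Lemma 2.** *Let $\mathcal N$ be a bounded set of such vectors that does not depend on $\theta$, and let $t,\rho>0$. With probability at least $1-8\phi nt/\rho^2$, any two members $w,w'$ of $\mathcal N$ whose values of $L$ are within $t$ of $\sup_{\mathcal N}L$ satisfy $\max_i|p_i(w)-p_i(w')|\le\rho$.*

*Proof.* Fix all variables except $\theta_i$. Each $L(w)$ is convex in $\theta_i$, with derivative $p_i(w)\in[0,1]$. So $\Psi=\sup_{\mathcal N}L$ is convex, with slopes in $[0,1]$.

Suppose that two such members have $p_i(w)-p_i(w')>\rho$, and put $h=4t/\rho$. Their tangent lines give
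$$\Psi(\theta_i+h)+\Psi(\theta_i-h)-2\Psi(\theta_i)\ge h\rho-2t=2t .$$
The left side is nonnegative, and its integral over $\theta_i\in\mathbb R$ is at most $h^2$. By Markov's inequality the event has probability at most $\phi h^2/(2t)=8\phi t/\rho^2$. Sum over $i$. ∎

*Proof of Theorem 4.* (i) Choose $\xi^*$ with at most $m(m+1)/2$ support points. If $x_i$ is not one of them, then $M_*$ is also the optimum matrix for the design space without $x_i$. The latter matrix does not depend on $\theta_i$. Such a point therefore remains only if $\theta_i$ lies in an interval that is determined by the other variables and has length $\log(m/\underline\gamma)\le5\eta$.

(ii) If $N=O(m^2)$, enumerate all designs. So assume that $\eta$ is smaller than a suitable absolute constant. Put $\tau=m/N$ and $\mathcal W=\{w\ge0:\sum_iw_i=N\}$.

*The approximate problem.* For $0<a\le1/2$ we have $L\ge L(w)-2am$ on the simplex $(1-a)w+a\mathcal W$. By the usual volume argument, the ellipsoid method therefore maximizes $L$ on $\mathcal W$ to accuracy $N^{-C}$, for any constant $C$, in $(n\log N)^{O(1)}$ operations. By (2), such accuracy yields $w^0\in\mathcal W$ for which the design $w^0/N$ has $\epsilon\le\eta^2$.

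Choose coordinates with $A(w^0)=I$, and put $g_i=(m+\epsilon)/N-|x_i|^2\ge0$. On $\mathcal W$,
$$L(w)=\epsilon-\sum_iw_ig_i-\Delta(A(w)).\tag{10}$$
Let $\mathcal C=\{w\in\mathcal W:L(w)\ge-2\eta^2\}$. By (5), $\mathcal C$ contains every exact design within $\eta^2$ of the exact optimum. By (10) and (2), each $w\in\mathcal C$ has $\sum_iw_ig_i\le3\eta^2$ and $\|A(w)-I\|\le4\eta$. Hence $\sum_i|p_i(w)-\tau w_i|=O(\eta m)$, that is,
$$\sum_i|w_i-p_i(w)/\tau|=O(m^2).\tag{11}$$

*Two likely events.* Apply Lemma 2 to the nonsingular members of $\mathcal W$, with tolerance $3\eta^2$ and $\rho=\eta\sqrt{48\phi n/\delta}$. By (11), with probability at least $1-\delta/2$, each coordinate varies over $\mathcal C$ by $O(m^2+m\sqrt{\phi n/\delta})$.

Apply it again to the nonsingular exact designs, with
$$t=\frac{\delta\tau^2}{16\phi n^3},\qquad\rho=\frac\tau n .$$
By (11), with probability at least $1-\delta/2$, any two designs within $t$ of the optimum are at $\ell_1$-distance $O(m^2)$. There are then only $n^{O(m^2)}$ such designs.

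*Removal.* The convex set $\mathcal C$ contains a copy of $\mathcal W$ scaled by $\eta^2/m$. So the ellipsoid method finds, in $(n\log N)^{O(1)}$ operations, nonnegative integers $l_i\le u_i$ that enclose the range of $w_i$ on $\mathcal C$ and are within 2 of its endpoints.

Remove the points with $N|x_i|^2<h_m(\epsilon)/(1+5\eta)$, as Theorem 2 allows. Since $h_m(\epsilon)\ge m(1-\sqrt\epsilon)$, the remaining points have $g_i=O(\eta\tau)$. Let $K=1+\max_i(u_i-l_i)$.

*Dynamic programming.* For each remaining point, round the entries of $(g_i,\eta x_ix_i^\top)$ to multiples of $\vartheta=t/(100mnK)$. Process the points in turn, choosing $w_i-l_i\in\{0,\dots,u_i-l_i\}$. A state records the partial sum of these integers and the corresponding weighted sum of the rounded data. Store all reachable states and the transitions between them.

The entries are $O(\eta\tau)$, and $\eta\tau/t=16m\phi n^3/\delta$ does not depend on $N$. So the table has size $(K\phi n/\delta)^{O(m^2)}$.

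A final state with $N$ trials determines an approximation $\tilde A$ of $A(w)$, with error at most $t/(100\eta)\le\eta$. Through (10) it also determines an approximation $\tilde L$ of $L(w)$. Keep the states with $\|\tilde A-I\|\le5\eta$; these include the state of every optimum design. Within distance $6\eta$ of $I$, the gradient $I-H^{-1}$ of $\Delta(H)$ has norm at most $7\eta$. Hence $|\tilde L-L|\le t/4$ on the kept states.

By backtracking, list all designs in kept states whose $\tilde L$ is within $t/2$ of the largest. This list always contains an optimum design, and each of its members is within $t$ of the optimum. Return a member with the largest determinant. On the two events above, $K$ and the length of the list are small enough to give the stated running time. ∎

The algorithm serves to establish the complexity bound. In practice, the test (6) can be applied during the computation of $\xi^*$, and any exact solver can then be run on the points that remain.
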